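# A Short Proof of the Cascade Robustness Theorem for Deep Neural Networks based on a Monotone Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

A small change to the input of a deep neural network (DNN) can grow as it crosses the layers. The main theorem of Rahnama, Nguyen and Raff controls this growth: a cascade of incrementally passive layers is incrementally passive if a certain matrix of their parameters is quasi-dominant. Their proof rests on a definiteness theorem for such matrices. In this work, we give a proof that uses no matrix theory. We attach one number to each layer, observe that it never increases with depth, and compare its two end values. The argument covers all quasi-dominance weights and all signs of the parameters, and its conclusion is stronger than the original. It also shows that the hypotheses cannot hold with both global parameters positive, and it gives a depth-independent robustness bound that does apply to positive parameters.

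## 1. Introduction

Let a DNN be a composition $H=H_n\circ\cdots\circ H_1$ of layers. An $\ell_2$ adversary replaces an input $u$ by $u+\Delta$ with $\|\Delta\|\le\epsilon$, and the defender wants to bound $\|H(u+\Delta)-H(u)\|$. Since the whole network is hard to analyze, one looks for conditions on single layers that survive composition.

Rahnama, Nguyen and Raff [5] take such a condition from control theory. Each layer satisfies a quadratic inequality between its input and output increments, with parameters $(\delta_l,\nu_l)$. Their main result, Theorem 4 of [5], gives an inequality of the same kind for the entire network, with parameters $(\delta,\nu)$. Their robustness bound, Corollary 2 of [5], is deduced from it. We use the numbering of the arXiv version throughout.

In this work, we read the quasi-dominance hypothesis one row at a time. Each row says that the weight one layer puts on its output is at least the weight the next layer needs on its input. A weighted squared norm of the perturbation therefore cannot increase along the network, and the theorem follows.

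In summary, our contribution is a self-contained proof of Theorem 4 and Corollary 2 of [5] at full strength. Its only tools are the Cauchy–Schwarz inequality and the two-term AM–GM inequality. We do not prove the separate claim, Theorem 3 of [5], that a spectral norm bound makes a layer passive. That claim is false as stated (Section 5), and the cascade theorem does not depend on it.

## 2. Related work

Quadratic input-output conditions and their conic geometry go back to Zames [9]. For output strictly passive systems, Sontag [6] analyzes cascades under feedback through norms and angles, and Arcak [1] analyzes them through diagonal stability. The latter approach was applied to DNNs, for a restricted adversary, in [4].

The closest works to ours are [5] and the earlier paper of Yu and Antsaklis [8] on passivity indices of cascades. To our recollection, [8] already contains the quasi-dominance criterion for dynamical systems, with the same matrix argument. The proof in [5] sums the layer inequalities, stacks all increments into one vector, and identifies a quadratic form with the help of two auxiliary matrices. It then cites [7] for the definiteness of symmetric quasi-dominant matrices. That citation supplies the only estimate in the proof, and its standard justification uses a diagonal similarity, Gershgorin's theorem and the spectral theorem. Our proof needs neither the quadratic form nor the definiteness theorem.

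Two ingredients of our argument are known. Bounding a cross term by AM–GM, with a ratio of dominance weights, is the classical estimate behind the decomposition of scaled diagonally dominant matrices into $2\times2$ blocks; see Boman, Chen, Parekh and Toledo [2]. Summing our estimates would recover that decomposition for the matrix at hand. Passing a quadratic energy from each layer to the next is used for Lipschitz bounds by Pauli, Wang, Manchester and Allgöwer [3]. What we add is the observation that the quasi-dominance hypothesis itself specifies such an energy, by an explicit scalar formula.

## 3. Preliminaries and Motivation

All norms are Euclidean. When widths differ, vectors are padded with zeros before taking inner products, as in [4]. Given two inputs to the network, let $\Delta_0$ be their difference and let $\Delta_l$ be the difference of the two outputs of layer $l$. We write $r_l=\|\Delta_l\|$.

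**Definition 1** ([5, 9]). A map is *instantaneously incrementally input feed-forward output feedback passive* (IIFOFP) with parameters $(\delta,\nu)$ if
$$
\omega=\Delta u^T\Delta y-\delta\|\Delta y\|^2-\nu\|\Delta u\|^2\ge0
$$
for every two inputs, where $\Delta u$ is their difference and $\Delta y$ is the difference of their outputs.

**Remark 1.** In [5] the inequality is written strictly, which is possible only for distinct inputs. Our theorem covers both conventions. Parameter pairs in [5] are also restricted to $\delta\nu\le1/4$, and the layers are taken with $\delta_l>0$. We need neither restriction.

**Definition 2.** A symmetric matrix $B$ is *quasi-dominant* if there are weights $p_i>0$ with $b_{ii}p_i\ge\sum_{j\ne i}|b_{ij}|p_j$ for every $i$.

The matrix considered in [5], with rows indexed by $0,\dots,n$, is
$$
A=\begin{bmatrix}
\nu-\nu_1&\frac12&0&\cdots&-\frac12\\
\frac12&-\delta_1-\nu_2&\frac12&\cdots&0\\
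\vdots&\ddots&\ddots&\ddots&\vdots\\
0&\cdots&\frac12&-\delta_{n-1}-\nu_n&\frac12\\
-\frac12&0&\cdots&\frac12&\delta-\delta_n
\end{bmatrix}.
$$
Put $\delta_0=-\nu$, $\nu_{n+1}=-\delta$, $p_{-1}=p_n$ and $p_{n+1}=p_0$. The condition on row $l$ of $-A$ is then $(\delta_l+\nu_{l+1})p_l\ge\frac12(p_{l-1}+p_{l+1})$, that is,
$$
\frac{p_{l+1}}{2p_l}-\nu_{l+1}\ \le\ \delta_l-\frac{p_{l-1}}{2p_l},\qquad l=0,\dots,n. \tag{1}
$$

## 4. Theoretical Analysis and Main Results

### 4.1. The robustness analysis of a single layer

For vectors $v,w$ and any $t>0$, Cauchy–Schwarz and AM–GM give
$$
|v^Tw|\le\|v\|\,\|w\|\le\frac t2\|v\|^2+\frac1{2t}\|w\|^2. \tag{2}
$$
If layer $l$ is IIFOFP, then $\delta_lr_l^2+\nu_lr_{l-1}^2\le\Delta_{l-1}^T\Delta_l$. Applying (2) to the right side yields
$$
\Big(\delta_l-\frac1{2t}\Big)r_l^2\ \le\ \Big(\frac t2-\nu_l\Big)r_{l-1}^2. \tag{3}
$$
This is strict whenever the layer inequality is strict. For $t=p_l/p_{l-1}$, its two coefficients are exactly the expressions that appear in (1).

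### 4.2. The robustness analysis of the whole network

**Theorem 1.** *Let $n\ge2$, let each layer $H_l$ be IIFOFP with real parameters $(\delta_l,\nu_l)$, and suppose that $-A$ is quasi-dominant. Then, for every two inputs,*
$$
\delta\|\Delta_n\|^2+\nu\|\Delta_0\|^2\ \le\ -\|\Delta_0\|\,\|\Delta_n\|\ \le\ \Delta_0^T\Delta_n. \tag{4}
$$
*In particular, the network is IIFOFP with parameters $(\delta,\nu)$. The first inequality is strict if at least one layer inequality is strict for these inputs.*

*Proof in Appendix A.*

The comparison of the two outer terms of (4) is Theorem 4 of [5]. The middle term gives the robustness bound directly.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\delta>0$ then*
$$
\|\Delta_n\|^2\le\frac{|\nu|}{\delta}\|\Delta_0\|^2\le\Big(\frac1{\delta^2}+\frac{2|\nu|}{\delta}\Big)\|\Delta_0\|^2 .
$$
*If the network also has at least two distinct inputs, then $\nu<0$.*

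*Proof in Appendix B.*

**Remark 2.** Corollary 2 of [5] is the outer bound for $\delta,\nu>0$. It is thus true, but its hypotheses cannot be met by a network with two distinct inputs. The obstruction comes from the first and last rows of $A$. Our argument still gives a bound when these two rows are discarded.

**Corollary 2.** *Let each layer be IIFOFP, with $\delta_l+\nu_{l+1}\ge1$ for $1\le l<n$ and $\delta_n>1/2$. For any two inputs fed to any layer $k$,*
$$
\|\Delta_n\|^2\le\frac{1-2\nu_k}{2\delta_n-1}\,\|\Delta_{k-1}\|^2. \tag{5}
$$
*If moreover $\nu_1\ge\nu$, $\delta_n\ge\delta>1/2$ and $(\delta-1)^2\le2\nu\delta(3\delta-1)$, then*
$$
\|\Delta_n\|^2\le\Big(\frac1{\delta^2}+\frac{2\nu}{\delta}\Big)\|\Delta_0\|^2. \tag{6}
$$

*Proof in Appendix C.*

**Remark 3.** The last condition holds whenever $0.7\le\delta\le1.1$ and $\nu\ge0.2$, since its left side is then at most $0.09$ and its right side is at least $0.308$. This range contains the global pairs reported in [5]. For layers that do satisfy Definition 1, Corollary 2 therefore recovers the intended bound in that range, from the explicit inequalities in Remark 4 of [5].

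### 4.3. The conic interpretation of the result

Let $\delta>0$ and $\delta\nu\le1/4$. Completing the square shows that the IIFOFP inequality confines $\Delta_n$ to the ball
$$
\Big\|\Delta_n-\frac{\Delta_0}{2\delta}\Big\|\le\frac{\sqrt{1-4\delta\nu}}{2\delta}\,\|\Delta_0\|,
$$
which is a conic sector in the sense of [9]. Inequality (4) places $\Delta_n$ in the largest ball centered at the origin that fits inside this one. Quasi-dominance sees only absolute values of the off-diagonal entries, so it retains no information about directions. When $\nu>0$ and $\Delta_0\ne0$, the displayed ball misses the origin, which explains Remark 2.

## 5. Examples

Let $\phi(x)=\max(x,ax)$, with $0<a<1$, be the Leaky ReLU, applied coordinatewise.

**The hypotheses of Theorem 1 can be met.** The layer $u\mapsto\phi(u)/2$ multiplies each coordinate of an increment by some $s\in[0,1/2]$. Since $s-2s^2\ge0$, it is IIFOFP with parameters $(2,0)$. For a cascade of these layers, (1) holds with all $p_l=1$ and $(\delta,\nu)=(1,-1)$.

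**The bound (5) is attained.** Identity layers are IIFOFP with parameters $(d,1-d)$. For $d>1/2$ they give equality in (5) at every depth.

**The example in Appendix F of [5] is not quasi-dominant.** Its first and last rows would require $0.03\,p_0\ge p_3/2$ and $0.08\,p_3\ge p_0/2$. Multiplying them gives $0.0024\ge0.25$, which is false.

**A spectral norm bound does not imply the layer hypothesis.** Theorem 3 of [5] asserts that a layer is IIFOFP if its weight matrix has spectral norm at most $1/\delta_l^2+2|\nu_l|/\delta_l$. For $(\delta_l,\nu_l)=(1,0.2)$ this threshold is $1.4$. The scalar layer $u\mapsto\phi(1.1u)$ meets it, but for distinct positive inputs
$$
\omega=(1.1-1.21-0.2)(\Delta u)^2<0 .
$$
Three such layers, with $(\delta,\nu)=(0.9,0.1)$, also satisfy the explicit inequalities in Remark 4 of [5]. Their squared gain is $1.1^6>1.77$, while the constant in (6) is below $1.46$. The layer inequality must therefore be verified by other means before the cascade theorem is applied to a trained network.

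## 6. Conclusion

We proved the cascade theorem of [5] by showing that one explicit energy never increases with depth. The argument replaces the matrix definiteness theorem by a single elementary estimate per layer. It also identifies the sign restriction in the theorem, and it gives a bound for positive parameters that depends only on the attacked layer and the last layer.

## Appendix A. Proof of Theorem 1

Fix two inputs and weights satisfying (1). Define the energy, which may have either sign, by
$$
V_l=\Big(\delta_l-\frac{p_{l-1}}{2p_l}\Big)r_l^2,\qquad l=0,\dots,n .
$$
For $1\le l\le n$, inequality (3) with $t=p_l/p_{l-1}$, followed by row $l-1$ of (1), gives
$$
V_l\ \le\ \Big(\frac{p_l}{2p_{l-1}}-\nu_l\Big)r_{l-1}^2\ \le\ V_{l-1}.
$$
Hence, using row $n$ of (1) for the first step,
$$
\Big(\delta+\frac{p_0}{2p_n}\Big)r_n^2\ \le\ V_n\ \le\ V_0=-\Big(\nu+\frac{p_n}{2p_0}\Big)r_0^2 .
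$$
Rearranging and applying (2) with $t=p_n/p_0$,
$$
\delta r_n^2+\nu r_0^2\ \le\ -\frac{p_n}{2p_0}r_0^2-\frac{p_0}{2p_n}r_n^2\ \le\ -r_0r_n\ \le\ \Delta_0^T\Delta_n. \tag{7}
$$
If some layer inequality is strict, then $V_n<V_0$, so the first inequality in (7) is strict. ∎

## Appendix B. Proof of Corollary 1

By (4), $\delta r_n^2\le-\nu r_0^2\le|\nu|r_0^2$, which gives the bound. For two distinct inputs we have $r_0>0$, so the first inequality in (7) gives $\delta r_n^2+\nu r_0^2<0$. Since $\delta>0$, this forces $\nu<0$. ∎

## Appendix C. Proof of Corollary 2

Inequality (3) with $t=1$ reads $(2\delta_l-1)r_l^2\le(1-2\nu_l)r_{l-1}^2$. By hypothesis, $1-2\nu_l\le2\delta_{l-1}-1$ for $2\le l\le n$. Chaining these from $l=n$ down to $l=k$ gives
$$
(2\delta_n-1)r_n^2\le(1-2\nu_k)r_{k-1}^2,
$$
which is (5).

Under the additional hypotheses, the case $k=1$ gives $(2\delta-1)r_n^2\le(1-2\nu)r_0^2$. Then (6) follows from
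$$
\frac1{\delta^2}+\frac{2\nu}{\delta}-\frac{1-2\nu}{2\delta-1}
=\frac{2\nu\delta(3\delta-1)-(\delta-1)^2}{\delta^2(2\delta-1)}\ \ge\ 0 .
$$
∎
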